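# A SHORT PROOF OF THE MAXIMUM PRINCIPLE AND OF A CORRECTED EXTENSION FOR NONDEGENERATE BOUNDARY VALUE PROBLEMS

Claude

*Autonomous unpublished manuscript*

This note treats optimal control problems with nonlinear two-point boundary conditions and a compact, possibly nonconvex, control set, assuming that the boundary value problem linearized at the optimal process is uniquely solvable. One exact increment identity and one needle variation give the maximum principle for $C^1$ data and a pointwise condition for singular controls for $C^2$ data. The latter corrects the second part of Vasilieva's extension of the maximum principle, which we show to be false as published.

**1. Introduction.** The maximum principle tests a control by changing it during a short time $\varepsilon$ and examining the term of order $\varepsilon$ in the cost. For a singular control that term vanishes, as Rozonoèr [9] observed, and the term of order $\varepsilon^2$ has to be found. For free endpoint problems this was done by Gabasov [3] (see also [4]) with the help of a conjugate matrix function. Vasilieva and Mizukami [12] carried the method over to linear boundary conditions, and Vasilieva [11] to nonlinear ones.

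Our subject is the main result of the last paper, [11, Theorem 4.7]. It has two parts, the maximum principle and an inequality for singular controls. *The second part cannot be proved as stated, because it is false.* It fails even for a linear system with separated linear boundary conditions (Example 4.4). We prove the first part and replace the second by the inequality that the needle variation really gives (Theorem 4.1). We keep the nondegeneracy condition of [11], and we take the second derivatives used there to be continuous. When the two endpoints are separated in both the cost and the boundary conditions, the corrected inequality has nearly the published form (Corollary 4.2 and Remark 4.3).

Several other routes to conditions of this kind are known. For a free endpoint, Lou [6] obtains a pointwise condition at every maximizer of the Hamiltonian. His proof passes through relaxed controls, a second variational equation, a matrix conjugate equation, Lebesgue points, and measurable selection. Pogodaev and Staritsyn [8] treat initial value problems by an exact increment formula based on a transport equation. For general endpoint constraints, Arutyunov, Shvartsman, and Zhukovskaya [1] use finite-dimensional approximations, Ioffe [5] uses nonsmooth penalization, and Deng and Zhang [2] derive integral and quasi-pointwise conditions. These theories reach further than ours, and we do not claim that our inequality could not be extracted from them.

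What we offer is a direct proof that needs none of these tools. Each of the two conditions is a Taylor expansion of the same identity. Inside the needle the state increment runs, to first order, along a segment, so its mean is the midpoint of that segment, and this gives the coefficient of $\varepsilon^2$.

The ingredients are classical. The increment method goes back to [9], and the Green matrix and the matrix $Y$ below appear in [11]. For nonlocal boundary conditions, the increment method is also used in [7] and the contraction principle in [10]. No result of these papers is assumed.

**2. Problem statement and preliminaries.** Let $T=[t_0,t_1]$, and write $\gamma x=(x(t_0),x(t_1))$ for a function $x:T\to\mathbb R^n$. The problem is

$$J=\varphi(\gamma x)+\int_T F(x,u,t)\,dt\longrightarrow\min, \tag{2.1}$$

$$\dot x=f(x,u,t),\qquad \Phi(\gamma x)=0,\qquad u(t)\in U, \tag{2.2}$$

where $\Phi:\mathbb R^{2n}\to\mathbb R^n$ and $U\subset\mathbb R^r$ is compact. A pair $\{u,x\}$ satisfying (2.2), with $u$ measurable and $x$ absolutely continuous, is an *admissible process*. It is *optimal* if it minimizes $J$ among such pairs. Of the following hypotheses, the second is needed only in Section 4.

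- (H1) The functions $f,F,f_x,F_x$ are continuous, and $\varphi,\Phi\in C^1$.
- (H2) The functions $f_{xx},F_{xx}$ are continuous, and $\varphi,\Phi\in C^2$.

Fix an admissible process $\{u,x\}$. Derivatives without arguments are evaluated along it. Put $A=f_x$, let $L=[L_0\ L_1]$ be the Jacobian of $\Phi$ at $\gamma x$, and let $\dot X=AX$, $X(t_0)=I$. We assume that the process is *nondegenerate*:

$$\det D\ne0,\qquad D=L_0+L_1X(t_1). \tag{2.3}$$

This is [11, (4.29)], where it is required of every admissible process. We do not need the further assumption of [11] that every control has a trajectory.

Define

$$P=D^{-1}L_1X(t_1),\qquad Y(t)=X(t)PX(t)^{-1},\qquad G(t,s)=X(t)\big(\mathbf 1_{s<t}I-P\big)X(s)^{-1}.$$

By variation of constants, the linear problem $\dot h=Ah+q$, $L\gamma h=c$ has the unique solution

$$h(t)=X(t)D^{-1}c+\int_TG(t,s)q(s)\,ds. \tag{2.4}$$

Since $u$ is only measurable, we place the needles on sets where it is almost constant. For a measurable set $S\subset T$ and $\tau\in S$, put

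$$E_\delta=\{t\in S:\ |t-\tau|+|u(t)-u(\tau)|<\delta\}. \tag{2.5}$$

As $\delta\to0$, we have $\operatorname{mes}E_\delta\to0$, and every continuous function of $(t,u(t))$ tends to its value at $\tau$ uniformly on $E_\delta$. Call $\tau$ *essential for* $S$ if $\operatorname{mes}E_\delta>0$ for all $\delta>0$. The next lemma is the familiar fact that a measurable map takes almost all of its values in its essential range.

**LEMMA 2.1.** *Almost every point of $S$ is essential for $S$.*

**PROOF.** Fix a countable base of open sets in $\mathbb R^{1+r}$. If $\tau$ is not essential, then $(\tau,u(\tau))$ lies in a basic set $B$ for which $\{t\in S:(t,u(t))\in B\}$ is null. Hence countably many null sets cover all such $\tau$. □

**3. First-order optimality condition.** In this section we assume (H1) and (2.3).

**3.1. Exact increment formula.** Put $H(\psi,x,u,t)=\langle\psi,f(x,u,t)\rangle-F(x,u,t)$ and $\ell=\varphi+\langle\lambda,\Phi\rangle$. The *conjugate problem* for the function $\psi$ and the vector $\lambda\in\mathbb R^n$ is

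$$\dot\psi=-H_x,\qquad \big(\psi(t_0),-\psi(t_1)\big)=\nabla\ell. \tag{3.1}$$

It has exactly one solution. Indeed, the differential equation says that $\frac{d}{dt}(X^\top\psi)=X^\top F_x$. If we start from the value of $\psi(t_0)$ prescribed by (3.1), the condition at $t_1$ becomes

$$D^\top\lambda=-\varphi_{x(t_0)}-X(t_1)^\top\varphi_{x(t_1)}-\int_TX^\top F_x\,dt,$$

and this determines $\lambda$. From now on $(\psi,\lambda)$ is this solution, and we omit the arguments $\psi(t)$ and $t$ of $H$.

**REMARK 3.1.** In [11] the boundary condition for $\psi$ is written as
$$B_0\big(\varphi_{x(t_0)}-\psi(t_0)\big)+B_1\big(\varphi_{x(t_1)}+\psi(t_1)\big)=0,\qquad B_0L_0^\top+B_1L_1^\top=0.$$
For this to determine $\psi$, the matrix $[B_0\ B_1]$ must have rank $n$. Its kernel is then the range of $L^\top$, so the function $\psi$ is the same as ours.

Let $v\in U$ and let $E\subset T$ be measurable. The *needle variation* $u_E$ equals $v$ on $E$ and $u$ elsewhere. We write $\Delta_vf(t)=f(x(t),v,t)-f(x(t),u(t),t)$, and likewise $\Delta_vH(t)$ and $\Delta_vH_x(t)$.

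Suppose that $\{u_E,x+h\}$ is admissible. On both processes $\varphi=\ell$, and $F$ equals the inner product of $\psi$ with the velocity, minus $H$. Therefore

$$\Delta J=\ell(\gamma x+\gamma h)-\ell(\gamma x)+\int_T\langle\psi,\dot h\rangle\,dt-\int_T\big[H(x+h,u_E)-H(x,u)\big]dt.$$

By (3.1) and integration by parts, $\int_T\langle\psi,\dot h\rangle\,dt=-\langle\nabla\ell,\gamma h\rangle+\int_T\langle H_x,h\rangle\,dt$. This gives the identity

$$\begin{aligned}
\Delta J={}&\big[\ell(\gamma x+\gamma h)-\ell(\gamma x)-\langle\nabla\ell,\gamma h\rangle\big]\\
&-\int_T\big[H(x+h,u)-H(x,u)-\langle H_x,h\rangle\big]dt\\
&-\int_E\big[H(x+h,v)-H(x+h,u)\big]dt.
\end{aligned} \tag{3.2}$$

**3.2. The maximum principle.** A single argument both produces the varied trajectory and computes it to first order. We use the supremum norm $\|\cdot\|$ on $C(T;\mathbb R^n)$.

**LEMMA 3.2.** *Fix $v\in U$. If $\varepsilon=\operatorname{mes}E>0$ is small enough, there is an admissible process $\{u_E,x+h\}$ with*

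$$h(t)=\int_EG(t,s)\Delta_vf(s)\,ds+o(\varepsilon), \tag{3.3}$$

*uniformly in $t$ and $E$. In particular, $\|h\|=O(\varepsilon)$.*

**PROOF.** The process is admissible exactly when $\dot h=Ah+\mathbf 1_E\Delta_vf+q(h)$ and $L\gamma h=c(h)$, where

$$q(h)=f(x+h,u_E,t)-f(x,u_E,t)-Ah,\qquad c(h)=L\gamma h-\Phi(\gamma x+\gamma h).$$

By (2.4) this means $h=h_0+R(h)$. Here $h_0$ is the integral in (3.3), and $R(h)$ is the right side of (2.4) with $q=q(h)$ and $c=c(h)$. We have $R(0)=0$ and $\|h_0\|\le C\varepsilon$, with $C>0$ independent of $E$.

Consider the ball $\|h\|\le2C\varepsilon$. On it $c$ has Lipschitz constant $o(1)$, because $\Phi\in C^1$. The derivative of $q(h)(t)$ with respect to $h(t)$ is $f_x(x+h,u_E,t)-A(t)$. It is bounded on $E$, and it is uniformly $o(1)$ off $E$ because $f_x$ is uniformly continuous on compact sets. Since $G$ is bounded, $R$ has Lipschitz constant $\kappa=o(1)+O(\varepsilon)=o(1)$ on the ball.

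Once $\kappa\le\frac12$, the map $h\mapsto h_0+R(h)$ is a contraction of the ball into itself. Its fixed point satisfies $\|h-h_0\|\le2C\kappa\varepsilon=o(\varepsilon)$. □

For this process the first two lines of (3.2) are $o(\varepsilon)$, and the third is $-\int_E\Delta_vH\,dt+O(\varepsilon^2)$. Let $\tau$ be essential for $S=T$, take $E=E_\delta$, and let $\delta\to0$. Then $\Delta J/\varepsilon\to-\Delta_vH(\tau)$. At an optimal process $\Delta J\ge0$, so we have proved the following.

**THEOREM 3.3** (maximum principle). *Assume (H1), and let $\{u,x\}$ be an optimal process satisfying (2.3). Then at every point $\tau$ essential for $T$, and hence almost everywhere,*

$$\Delta_vH(\tau)\le0\quad\text{for all }v\in U. \tag{3.4}$$

In particular, (3.4) holds at every point where $u$ is continuous from at least one side.

**4. Second-order optimality condition.** We now assume (H2) as well. The control $u$ is *singular* on a measurable set $\Omega\subset T$ of positive measure if $\Delta_vH(t)=0$ for all $t\in\Omega$ and $v\in U$.

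**4.1. Second-order increment formula.** Introduce the quadratic form

$$Q(h)=\int_T\langle H_{xx}h,h\rangle\,dt-\langle\nabla^2\ell\,\gamma h,\gamma h\rangle. \tag{4.1}$$

Take $h$ from Lemma 3.2. Expand the first two lines of (3.2) to second order in $h$, and the third line to first order. The remainders are uniform in $t$, because the derivatives involved are uniformly continuous on compact sets. Since $\|h\|=O(\varepsilon)$ and $\operatorname{mes}E=\varepsilon$, we obtain

$$\Delta J=-\int_E\Delta_vH\,dt-\int_E\langle\Delta_vH_x,h\rangle\,dt-\tfrac12Q(h)+o(\varepsilon^2). \tag{4.2}$$

**4.2. Shrinking the needle.** Let $u$ be singular on $\Omega$, let $\tau\in(t_0,t_1)$ be essential for $S=\Omega$, and take $E=E_\delta$ with $\delta\to0$. Since $E\subset\Omega$, the first integral in (4.2) is zero. Put

$$g=\Delta_vf(\tau),\qquad z(t)=G(t,\tau)g,\qquad\theta(t)=\varepsilon^{-1}\operatorname{mes}\big(E\cap[t_0,t]\big).$$

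On $E$ we have $X(s)^{-1}\Delta_vf(s)\to X(\tau)^{-1}g$ uniformly. Hence (3.3) becomes

$$\varepsilon^{-1}h(t)=X(t)\big(\theta(t)I-P\big)X(\tau)^{-1}g+o(1),\quad\text{uniformly on }T. \tag{4.3}$$

Now $0\le\theta\le1$, with $\theta=0$ to the left of $\tau-\delta$ and $\theta=1$ to the right of $\tau+\delta$. Thus $h/\varepsilon$ is bounded and tends to $z$ at every $t\ne\tau$, including both endpoints. By bounded convergence,

$$\varepsilon^{-2}Q(h)\to Q(z).$$

For $t\in E$, formula (4.3) reads $h(t)/\varepsilon=(\theta(t)I-Y(\tau))g+o(1)$. Also $\dot\theta=\mathbf 1_E/\varepsilon$, so that $\varepsilon^{-1}\int_E\theta\,dt=\int_T\theta\dot\theta\,dt=\frac12$. Hence

$$\varepsilon^{-2}\int_E\langle\Delta_vH_x,h\rangle\,dt\to\big\langle\Delta_vH_x(\tau),\big(\tfrac12I-Y(\tau)\big)g\big\rangle.$$

Substituting the two limits in (4.2), we find

$$\Delta J=-\tfrac12K(\tau,v)\,\varepsilon^2+o(\varepsilon^2), \tag{4.4}$$

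where

$$K(\tau,v)=\big\langle\Delta_vH_x(\tau),\,(I-2Y(\tau))\Delta_vf(\tau)\big\rangle+Q\big(G(\cdot,\tau)\Delta_vf(\tau)\big). \tag{4.5}$$

**4.3. Corrected extension of the maximum principle.** At an optimal process, (4.4) forces $K(\tau,v)\le0$. By Lemma 2.1 this applies to almost every $\tau\in\Omega$, and the exceptional set does not depend on $v$. Together with Theorem 3.3, this proves the main result.

**THEOREM 4.1** (corrected extension of the maximum principle). *Assume (H1) and (H2). Let $\{u,x\}$ be an optimal process of (2.1)–(2.2) satisfying (2.3), let $(\psi,\lambda)$ solve (3.1), and let $u$ be singular on $\Omega$. Then*

1. *for almost every $\tau\in T$, $\ \Delta_vH(\tau)\le0$ for all $v\in U$;*
2. *for almost every $\tau\in\Omega$, $\ K(\tau,v)\le0$ for all $v\in U$.*

The proof used no conjugate matrix. To compare the result with [3, 11], suppose that a symmetric matrix function $\Psi$ satisfies

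$$\dot\Psi=-A^\top\Psi-\Psi A-H_{xx}, \tag{4.6}$$

$$\langle\Psi(t_0)\xi,\xi\rangle-\langle\Psi(t_1)\eta,\eta\rangle=\langle\nabla^2\ell\,(\xi,\eta),(\xi,\eta)\rangle\quad\text{for all }(\xi,\eta)\in\ker L. \tag{4.7}$$

The function $z=G(\cdot,\tau)g$ satisfies $L\gamma z=0$ and solves $\dot z=Az$ for $t\neq\tau$. Its one-sided limits at $\tau$ are $z_-=-Y(\tau)g$ and $z_+=(I-Y(\tau))g$. Integrate $\frac d{dt}\langle\Psi z,z\rangle=-\langle H_{xx}z,z\rangle$ on each side of $\tau$ and use (4.7). This gives

$$Q(z)=\langle\Psi(\tau)z_+,z_+\rangle-\langle\Psi(\tau)z_-,z_-\rangle=\langle\Psi(\tau)g,(I-2Y(\tau))g\rangle.$$

**COROLLARY 4.2.** *Under the hypotheses of Theorem 4.1, let $\Psi$ be a symmetric solution of (4.6)–(4.7). Then almost everywhere on $\Omega$,*

$$\big\langle\Delta_vH_x+\Psi\Delta_vf,\ (I-2Y)\Delta_vf\big\rangle\le0\quad\text{for all }v\in U. \tag{4.8}$$

**REMARK 4.3.** If $\Phi$ depends only on $x(t_0)$, then $Y=0$ and (4.7) says that $\Psi(t_1)=-\varphi_{x(t_1)x(t_1)}$. In this case (4.8) is Gabasov's condition [3].

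A solution $\Psi$ also exists when each component of $\Phi$ involves only one endpoint and $\varphi=\varphi^0(x(t_0))+\varphi^1(x(t_1))$. Then $\ker L=V_0\times V_1$ with $V_i=\ker L_i$, and (4.7) merely prescribes the quadratic form of $\Psi(t_i)$ on $V_i$ for $i=0,1$. By (4.6),
$$X(t_1)^\top\Psi(t_1)X(t_1)=\Psi(t_0)-\int_TX^\top H_{xx}X\,dt.$$
So we have to prescribe the form of $\Psi(t_0)$ on $V_0$ and on $X(t_1)^{-1}V_1$. This is possible because their intersection lies in $\ker D=\{0\}$.

It remains to show that the correction is necessary. The second part of [11, Theorem 4.7] asserts that, almost everywhere on $\Omega$,

$$\big\langle\Delta_vH_x+\Psi_\mu\Delta_vf,\ (I-Y)\Delta_vf\big\rangle\le0\quad\text{for all }v\in U\text{ and all }\mu\in\mathbb R^n\setminus\{0\}, \tag{4.9}$$

where

$$\begin{gathered}
\dot\Psi_\mu=-A^\top\Psi_\mu^\top-\Psi_\mu A-H_{xx},\\
B_0\big(M_{00}+M_{01}-\Psi_\mu(t_0)\big)+B_1\big(M_{10}+M_{11}+\Psi_\mu(t_1)\big)=0.
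\end{gathered} \tag{4.10}$$

Here $B_0,B_1$ are as in Remark 3.1, and $M_{ij}$ is the block of the Hessian of $\varphi+\langle\mu,\Phi\rangle$ whose rows correspond to $x(t_i)$ and whose columns correspond to $x(t_j)$.

**EXAMPLE 4.4** (failure of the published inequality). Let $T=U=[0,1]$ and

$$\dot x_1=\dot x_2=u,\qquad\Phi_1=x_1(0).$$

Complete the data in any of the following three ways.

| | $\varphi$ | $F$ | $\Phi_2$ |
|---|---|---|---|
| (a) | $0$ | $-u(x_1+3x_2)$ | $x_2(1)$ |
| (b) | $-x_2(0)x_1(1)$ | $0$ | $x_2(1)$ |
| (c) | $x_1(1)^2$ | $0$ | $x_2(1)+x_1(1)^2$ |

The data are polynomial, and $f$ does not depend on $x$. Every control has exactly one trajectory, which depends continuously on it, and $\det D=1$ along every process. Thus all the hypotheses of [11] hold.

Put $s=\int_0^1u\,dt=x_1(1)$. In each case $J=s^2$. This is immediate in (c). In (a) and (b) we have $x_2=x_1-s$, which settles (b), while in (a) it gives $J=-\int_0^1\dot x_1(4x_1-3s)\,dt=s^2$. Hence $u\equiv0$, $x\equiv0$ is optimal.

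Along this process $\psi=0$ and $\lambda=0$, so the control is singular on all of $T$. Moreover,

$$A=H_{xx}=0,\qquad Y=\operatorname{diag}(0,1),\qquad\Delta_vf=(v,v).$$

Take $B_0=\operatorname{diag}(0,1)$, $B_1=\operatorname{diag}(1,0)$, and $\mu=(0,-2)$. Then (4.10) has a unique solution, which is constant, and we obtain the following values.

| | $\Delta_vH_x$ | $\Psi_\mu$ | left side of (4.9) | the same with $I-2Y$ | $K$ |
|---|---|---|---|---|---|
| (a) | $(v,3v)$ | $0$ | $v^2$ | $-2v^2$ | $-2v^2$ |
| (b) | $0$ | $\begin{pmatrix}0&1\\-1&0\end{pmatrix}$ | $v^2$ | $2v^2$ | $-2v^2$ |
| (c) | $0$ | $\operatorname{diag}(2,0)$ | $2v^2$ | $2v^2$ | $-2v^2$ |

Thus (4.9) fails at every time and for every $v\ne0$. In (a) and (b) the matrix $\Psi_\mu$ does not depend on $\mu$, so it fails for every $\mu$ as well. Formula (4.4), on the other hand, agrees with the exact increment $\Delta J=v^2\varepsilon^2$.

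The three cases isolate three separate defects.

- In (a), the factor $I-Y$ is at fault. It arises in [11, (4.45)] from using the value of $h$ at the end of the needle in place of its mean.
- In (b), the boundary condition in (4.10) does not cancel the mixed endpoint term. No matrix satisfies (4.7) here, which is why Theorem 4.1 is stated in terms of $Q$.
- In (c), the multiplier cannot be left arbitrary. It is fixed by (3.1).

**EXAMPLE 4.5.** Finally, we apply Theorem 4.1 to [11, Example 4.8], where $T=[0,1]$, $U=[-1,1]$, $J=x_2(1)$, and

$$\dot x_1=u,\quad\dot x_2=-x_1^2,\qquad\Phi=\big((x_2(0)-1)^2+x_1(1),\ \ x_1(0)^2+x_2(1)-1\big).$$

For the process $u\equiv0$, $x\equiv(0,1)$ we have $A=0$, $L_0=0$, and $L_1=I$. Hence $D=Y=I$. (The value $Y=0$ used in [11] results from taking $L_1=0$. With $Y=I$, inequality (4.9) gives no information.)

Problem (3.1) yields $\psi=0$ and $\lambda=(0,-1)$. So $H\equiv0$, the control is singular on $T$, and $\ell=1-x_1(0)^2$. Since $G(0,\tau)\Delta_vf(\tau)=(-v,0)$, we get $K(\tau,v)=2v^2$, which is positive for $v\ne0$. By Theorem 4.1, this process is not optimal.
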